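\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Rem}{\mathrm{Rem}}

\title{Doubly Robust Calibration of Survival Prediction Sets over Any Class of Subpopulations, at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

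\begin{document}
\maketitle

\begin{abstract}
We construct prediction sets for a right-censored event time whose coverage is doubly robust on many overlapping subpopulations at once. Farina, Tchetgen Tchetgen and Kuchibhotla bounded the marginal undercoverage of augmented inverse-probability-of-censoring weighted (AIPCW) calibration by a term of order $s_0/\sqrt n$ plus a product of nuisance errors, where $1/s_0$ bounds the probability of remaining uncensored from below. We prove a two-sided bound that holds simultaneously over an arbitrary bounded class of subgroups or covariate shifts. Each subgroup incurs only its own product remainder. When the censoring model is within a constant factor of the truth, the sampling error of our lower prediction bound is of the order of the Rademacher complexity of the class at sample size $n/s_0$, with no factor $\log n$. For subgroups of VC dimension $v$ this is $\sqrt{s_0v/n}$. The procedure is randomized, and it raises the quantile loss of the initial prediction by at most a chosen tolerance plus the remainder. For every class containing the constant function, we show that the resulting error is minimax optimal among procedures with this property.
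\end{abstract}

\section{Introduction}

\subsection{Background}
A lower bound on survival time that is correct for 90\% of patients may be correct far less often among older patients, or at a hospital with a different case mix. Under right-censoring, the available guarantees are of two kinds. Marginal coverage can be made doubly robust, so that it holds if either the event-time model or the censoring model is accurate. Coverage given the covariates has been established when the event-time model is accurate.

This paper concerns the ground between the two. We fix a class of subpopulations, such as all rectangles or all half-spaces in covariate space. We ask how precisely one prediction rule can be calibrated on all of them when either working model may be wrong.

\subsection{Problem setup}
We follow the setting of Farina, Tchetgen Tchetgen and Kuchibhotla \cite{FTK}. A unit has covariates $X\in\mathbb R^d$, event time $T$ and censoring time $C$. We observe $O=(X,Y,\Delta)$, where $Y=T\wedge C$ and $\Delta=\one\{T\le C\}$. The true conditional survival functions are $S_T^\star(\cdot\mid x)$ and $S_C^\star(\cdot\mid x)$.

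The data $\D$ consist of a training set $\D_1$ and an independent i.i.d.\ calibration set $\D_2=(O_1,\dots,O_n)$. We condition on $\D_1$, so that everything fitted on it is fixed. Discarding at most three observations, we take $n=4\ell$. The empirical law of $X_1,\dots,X_n$ is $P_n$. The letter $K$ denotes universal constants, and all functions and suprema are assumed measurable.

Let $R(x,t)\in[0,1]$ be a fitted score; an increasing transformation brings any score into this range. Put
\[
\C_\beta(x)=\{t:R(x,t)\ge\beta\}\quad(0\le\beta<1),\qquad \C_1(x)=\emptyset .
\]
The \emph{quantile score} $R=1-\hat S_T(t\mid x)$ gives $\C_\beta(x)=[\hat q(\beta\mid x),\infty)$ for $\beta<1$, where $\hat q$ is the fitted quantile function. This is a lower predictive bound (LPB). We report $\hat\C(x)=\C_{\hat\beta(x)}(x)$ for a possibly randomized threshold $\hat\beta(x)$. The target miscoverage is $\alpha\in(0,1)$.

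\begin{definition}
For a bounded function $g$ and a new unit $(X,T)$, the coverage gap is
\[
\Gap(g)=\E\left[g(X)\left\{\one\{T\in\hat\C(X)\}-(1-\alpha)\right\}\,\middle|\,\D\right].
\]
\end{definition}

For $g\ge0$, the ratio $\Gap(g)/\E g(X)$ is the coverage error in the population reweighted by $g$. For $g=\one_A$ it is the coverage error given $X\in A$. The main theorem of \cite{FTK}, their Theorem~2.10, states that their AIPCW threshold satisfies
\begin{equation}\label{eq:source}
\Gap(1)\ge-Ks_0\sqrt{\log(e/\epsilon)/n}-(\text{product of nuisance errors})
\end{equation}
with probability at least $1-\epsilon$. It assumes that $\hat S_C(T\mid X)$ and $S_C^\star(T\mid X)$ exceed $1/s_0$ almost surely. Our goal is to bound $|\Gap(g)|$ simultaneously over a countable class $\G$ of functions $\mathbb R^d\to[-1,1]$. The class may depend on $\D_1$.

Coverage cannot be the only requirement, since returning the empty set with probability $\alpha$ and the whole half-line otherwise makes every gap zero. We therefore also control the quantile loss
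\[
\mathcal L(\hat\beta)=\E\left[\alpha\{R(X,T)-\hat\beta(X)\}_++(1-\alpha)\{\hat\beta(X)-R(X,T)\}_+\right],
\]
where the expectation includes $\D_2$. This loss is minimized by the oracle threshold, the conditional $\alpha$-quantile of the score.

\subsection{Related work}
Conformal LPBs were developed in \cite{CLR,Gui} for observed censoring times and in \cite{SS} for ordinary right-censoring. The closest work is \cite{FTK}, which calibrates with the AIPCW estimating function of \cite{RR}. A related guarantee, with the approximation placed on the confidence level, is given in \cite{SQ}, and covariate histories are treated in \cite{Wang}. Mao \cite{Mao} extends \eqref{eq:source} to multistate outcomes with explicit constants; the sampling term remains of order $s_0/\sqrt n$. These doubly robust guarantees each concern one population. They can be applied separately to disjoint strata, but that does not produce a single rule for overlapping groups.

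Without censoring, one-sided coverage over a VC class of groups is obtained in \cite{BCRT} by using the most conservative of the group thresholds. Quantile regression gives two-sided coverage over finitely many groups and over linear classes \cite{Jung,GCC}, and \cite{GCC} also treats regularized infinite-dimensional classes. Sample-conditional rates for linear classes, and lower bounds for VC classes, appear in \cite{Areces,Duchi}. Those upper bounds grow with the linear dimension of the class, which is already infinite for intervals. Calibration through a game against an auditor is standard in the multicalibration literature \cite{Bastani,HJZ,OKK}, and \cite{NR} shows how to derandomize the resulting predictors.

Our construction borrows four further ideas. Smoothing a supremum with simulated random signs comes from \cite{CBS,RSS} and is used against smoothed adversaries in \cite{Block,HHSY}; see \cite{WSS,BH} for online learning with an unknown covariate law. Separating a direction from a step size chosen by betting comes from \cite{CO}. Combining forward and reverse martingales to pass from leave-one-out bounds to high-probability bounds comes from \cite{ACSZ}. The lower bound for the remainder uses the mixture construction of \cite{RTLV,BKW}.

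\subsection{Our contributions}
Theorem~\ref{thm:main} gives a new calibration procedure whose guarantee strengthens \eqref{eq:source} in three respects. First, it is two-sided and simultaneous over an arbitrary class $\G$, and the remainder for a subgroup involves only the nuisance errors within that subgroup. To our knowledge it is the first doubly robust guarantee of this kind for censored outcomes.

Second, the dependence on censoring improves. With $\G=\{1\}$, one version of the procedure attains \eqref{eq:source} under no further assumption. For LPBs, if $S_C^\star/\hat S_C$ is bounded by a constant, another version reduces $s_0/\sqrt n$ to $\sqrt{s_0/n}$. When censoring varies with the covariates, the leading term involves an average weight in place of the largest weight $s_0$.

Third, the rate is optimal. Theorem~\ref{thm:minimax} determines the minimax coverage error for every class containing the constant function, up to factors depending only on $\alpha$.

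The product form of the remainder is known \cite{RR,FTK,Mao}, and we do not claim to improve it.

\section{Simultaneous AIPCW Calibration}

\subsection{The AIPCW residual}
\begin{assumption}[Conditionally independent censoring]\label{a:cic}
$T$ and $C$ are independent given $X$.
\end{assumption}

\begin{assumption}[Bounded fitted weights]\label{a:pos}
For a known function $s\ge1$ with $s_0=\sup s<\infty$, we have $\hat S_C(u\mid x)\ge1/s(x)$ for all $u$ and $x$.
\end{assumption}

Assumption~\ref{a:pos} can always be enforced by truncating the fitted curve. Under the positivity condition of \cite{FTK}, truncation at $1/s_0$ changes neither the residual nor the bias defined below.

Let $\hat\eta(\beta,u\mid x)\in[0,1]$ estimate $\eta^\star(\beta,u\mid x)=\P\{T\in\C_\beta(x)\mid T>u,X=x\}$. At the endpoints we use the known values $\hat\eta(0,\cdot)=1$ and $\hat\eta(1,\cdot)=0$. Suppressing $X$, write $w=1/\hat S_C$ with $w(0-)=1$, and set
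\[
h(t)=\one\{t\notin\C_\beta(X)\}-\alpha,\qquad k(u)=1-\alpha-\hat\eta(\beta,u\mid X).
\]
The AIPCW residual for miscoverage is
\begin{equation}\label{eq:Z}
Z_\beta(O)=\Delta\left\{w(Y-)h(Y)-\int_{[0,Y)}k\,dw\right\}+(1-\Delta)\left\{w(Y)k(Y)-\int_{[0,Y]}k\,dw\right\}.
\end{equation}
For continuous curves this is the negative of the estimating function $\mathrm{IF}_\beta$ in \cite{FTK}. The form \eqref{eq:Z} also accommodates step functions.

Let $r(x,\beta)=\P\{T\notin\C_\beta(x)\mid X=x\}-\alpha$ and $\Gamma=S_C^\star/\hat S_C$. Define
\begin{gather*}
B(x,\beta)=\int S_T^\star(u\mid x)\,(\hat\eta-\eta^\star)(\beta,u\mid x)\,d\Gamma(u\mid x),\\
\bar B(x)=\sup_\beta|B(x,\beta)|,\qquad \Rem(g)=\E\{|g(X)|\bar B(X)\}.
\end{gather*}
In the next lemma, bounds on $\Gamma$ and its total variation $\mathrm{TV}(\Gamma)$ refer to times with $S_T^\star(u\mid x)>0$. The cumulative censoring hazards are $\Lambda_C^\star$ and $\hat\Lambda_C$.

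\begin{lemma}\label{lem:Z}
Under Assumptions \ref{a:cic} and \ref{a:pos}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $|Z_\beta|\le s(X)$, $Z_0=-\alpha$ and $Z_1=1-\alpha$.
\item $\E[Z_\beta\mid X=x]=r(x,\beta)+B(x,\beta)$, and $|B(x,\beta)|\le s(x)\int|\hat\eta-\eta^\star|\,|d(\hat\Lambda_C-\Lambda_C^\star)|$.
\item Suppose $\Gamma\le\Gamma_0$ with $\Gamma_0\ge1$, and $\hat\eta$ is right-continuous in $u$ with total variation at most $V_0$. Then $\E[|Z_\beta|\mid X=x]\le1+\Gamma_0(1+V_0)$.
\item For the quantile score with $\hat\eta$ computed from $\hat S_T$, one may take $V_0=1$. Moreover, with $e_T(x)=\sup_u|\hat S_T-S_T^\star|(u\mid x)$,
\[
\bar B(x)\le\min\Big\{2e_T(x)\,\mathrm{TV}(\Gamma(\cdot\mid x)),\ 3\sup_u|\Gamma(u\mid x)-1|\Big\}.
\]
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{s:Z}. Since $\mathrm{TV}(\Gamma)\le2s_0$, part (d) shows that $\bar B(x)$ is small if either curve is accurate at $x$. The accurate curve may differ from one $x$ to another.

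\subsection{Calibration procedure}
Choose a function $p$ with $1/s\le p\le1$, and let $\lambda\ge1$ satisfy
\begin{equation}\label{eq:lambda}
\E[|Z_\beta|\mid X=x]\le\lambda\,p(x)s(x)\qquad\text{for all }x,\beta.
\end{equation}
The procedure does not use $\lambda$. With $p=1$, condition \eqref{eq:lambda} always holds with $\lambda=1$. With $p=1/s$ and the quantile score, it holds with $\lambda=1+2\Gamma_0$ whenever $\Gamma\le\Gamma_0$.

For a finite signed measure $\nu$, write $\nu(g)=\int g\,d\nu$ and $\|\nu\|=\sup_{g\in\G}|\nu(g)|$. Let $\e_x$ be the unit mass at $x$. Given a covariate law $Q$, let $V_1,V_2,\dots$ be independent copies of
\[
V=\chi\,\omega\,s(\xi)\,\e_\xi,\qquad \xi\sim Q,\quad \omega\mid\xi\sim\mathrm{Bernoulli}(p(\xi)),
\]
where $\chi$ is an independent uniform sign. Put
\[
\Rad(Q)=\frac1n\E\|V_1+\dots+V_n\|,\qquad \sigma^2(Q)=\sup_{g\in\G}\int ps^2g^2\,dQ.
\]
For $p=1/s$, the quantity $\Rad(Q)$ is the Rademacher complexity of a sample in which each unit is retained with probability $1/s$ and then weighted by $s$.

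We smooth the seminorm by adding a uniformly distributed number of these terms, and take a difference quotient:
\[
\Phi_Q(\nu)=\frac1n\sum_{j=0}^{n-1}\E\|\nu+V_1+\dots+V_j\|,\qquad
a_Q(\nu,x)=\frac{\Phi_Q(\nu+s(x)\e_x)-\Phi_Q(\nu-s(x)\e_x)}{2s(x)}.
\]
Note that $|a_Q|\le1$. When $\nu$ records past residuals, $a_Q(\nu,x)$ measures how much further miscoverage at $x$ would raise the worst accumulated error.

Fix an initial level $\beta_0\in[0,1]$ and a tolerance $\delta\in(0,1]$. One may take $\beta_0=\alpha$, or the threshold of \cite{FTK} computed within $\D_1$. Let
\[
\theta_Q=\min\left\{\frac1{2s_0},\ \sqrt{\frac{\log(e/\delta)}{n\sigma^2(Q)}}\right\}.
\]
A \emph{run} with law $Q$ on observations $O'_1,O'_2,\dots$ starts from $\nu_0=0$ and $W_0=\delta\ell$. For $t\ge1$ it sets
\begin{equation}\label{eq:run}
\begin{aligned}
\beta_t(x)&=\big[\beta_0-\theta_QW_{t-1}a_Q(\nu_{t-1},x)\big]_0^1, & z_t&=Z_{\beta_t(X'_t)}(O'_t),\\
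\nu_t&=\nu_{t-1}+z_t\e_{X'_t}, & W_t&=W_{t-1}\{1+\theta_Qa_Q(\nu_{t-1},X'_t)z_t\},
\end{aligned}
\end{equation}
where $[\cdot]_0^1$ denotes clipping to $[0,1]$. The threshold at a new covariate value $x$ is computed as follows.
\begin{enumerate}
\item Draw $N$ uniformly from $\{2\ell+1,\dots,4\ell\}$ and, independently, $t$ uniformly from $\{1,\dots,\ell\}$.
\item Let $Q$ be the empirical law of $X_1,\dots,X_{N-1},x$.
\item Perform a run with law $Q$ on $t-1$ observations drawn in order, uniformly without replacement, from $O_1,\dots,O_{N-1}$. Return $\hat\beta(x)=\beta_t(x)$.
\end{enumerate}
Including $x$ in $Q$ makes the new unit exchangeable with the calibration units. This is why the proof needs no covering of $\G$.

\subsection{Coverage guarantees}
For $\epsilon\in(0,1)$, put
\[
L=\log\frac5{\epsilon\delta},\qquad \rho(Q)=\Rad(Q)+\sigma(Q)\sqrt{\frac Ln}+\frac{s_0L}n .
\]

\begin{theorem}\label{thm:main}
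Let Assumptions \ref{a:cic} and \ref{a:pos} hold, and let $\lambda$ satisfy \eqref{eq:lambda}.
\begin{enumerate}[label=(\alph*)]
\item Suppose $n\ge\lambda^2L\sup(ps^2)$ and $\Rem(1)\le1$. With probability at least $1-\epsilon$,
\begin{equation}\label{eq:main}
|\Gap(g)|\le K\lambda\{\rho(P_X)+\rho(P_n)\}+\Rem(g)\qquad\text{for all }g\in\G.
\end{equation}
\item $\mathcal L(\hat\beta)\le\mathcal L(\beta_0)+\delta+\Rem(1)$.
\item Take the quantile score and $\beta_0=\alpha$, and let $T\mid X$ have a continuous distribution. Then
\[
\max\left\{\|r(X,\hat\beta(X))\|_{L^2},\ \|\hat\beta(X)-\alpha\|_{L^2}\right\}\le\|e_T\|_{L^2}+2\|\bar B\|_{L^2}+\sqrt{2\delta},
\]
where the norms average over $X$, $\D_2$ and the randomization.
\end{enumerate}
If $\G=\{1\}$ and $s,p$ are constant, $\Rem(1)$ may be replaced throughout by $\sup_\beta|\E B(X,\beta)|$.
\end{theorem}

The proof is in Section~\ref{s:main}. Parts (a) and (b) allow any score and need no continuity. Part (c) shows that if the event-time model is consistent and $\delta\to0$, then the randomization vanishes and coverage holds given $X$, whatever the censoring model.

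The first corollary gives the direct comparison with \eqref{eq:source}.

\begin{corollary}\label{cor:marg}
Let Assumptions \ref{a:cic} and \ref{a:pos} hold. Take $\G=\{1\}$, $s\equiv s_0$, a constant $p$, and $\delta=\epsilon$. With probability at least $1-\epsilon$,
\[
\left|\P\{T\in\hat\C(X)\mid\D\}-(1-\alpha)\right|\le K\lambda s_0\sqrt{\frac{p\log(e/\epsilon)}n}+\sup_\beta|\E B(X,\beta)|.
\]
\end{corollary}

The last term is the bias of the estimating equation, for which the product term in \eqref{eq:source} is an upper bound \cite[Theorem~2.6]{FTK}. Thus $p=1$ gives a two-sided version of \eqref{eq:source}, and $p=1/s_0$ replaces $s_0$ by $\lambda\sqrt{s_0}$.

\begin{corollary}\label{cor:vc}
Assume the conditions of Theorem~\ref{thm:main}(a) with $p=1/s$. Let $\mathcal A$ be a countable class of sets of VC dimension at most $v$, where $v\ge1$.
\begin{enumerate}[label=(\alph*)]
\item Take $\G=\{\one_A:A\in\mathcal A\}$. With probability at least $1-2\epsilon$, for all $A\in\mathcal A$,
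\[
|\Gap(\one_A)|\le K\lambda\left\{\sqrt{\frac{(v+L)\,\E s(X)}n}+\frac{s_0L}n\right\}+\Rem(\one_A).
\]
\item Let $\gamma=\{v\log(en)+L\}/n$, and let $P'$ be the empirical law of $n$ further independent covariate vectors, which we include in $\D$. Let $\G$ consist of the functions
\[
g_A=\one_A\sqrt{s_0^2\gamma/\{P'(s\one_A)+s_0^2\gamma\}}.
\]
With probability at least $1-3\epsilon$, for all $A\in\mathcal A$ with $P_X(A)>0$,
\begin{multline*}
\left|\P\{T\in\hat\C(X)\mid X\in A,\D\}-(1-\alpha)\right|\\
\le K\lambda\left\{\sqrt{\frac{\gamma\,\E[s(X)\mid X\in A]}{P_X(A)}}+\frac{s_0\gamma}{P_X(A)}\right\}+\E[\bar B(X)\mid X\in A].
\end{multline*}
\end{enumerate}
\end{corollary}

In part (b), the leading term and the remainder for a subgroup depend on its own size, its own censoring weights and its own nuisance errors. Both corollaries are proved in Section~\ref{s:cor}.

When the covariate law has no atoms, the random draws can be made once, at calibration time. The reported set is then a fixed function of $x$.

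\begin{proposition}\label{prop:fixed}
Let $A_1,\dots,A_J$ be a fixed partition of $\mathbb R^d$ with $P_X(A_j)\le1/n$. For each cell, independently make one set of the draws in Steps 1 and 3, and use it at every $x$ in that cell. Under the conditions of Theorem~\ref{thm:main}(a), inequality \eqref{eq:main} holds with probability at least $1-2\epsilon$, where $\Gap$ now conditions on these draws as well as on $\D$. Parts (b) and (c) are unchanged.
\end{proposition}

The proof is in Section~\ref{s:fixed}.

\section{Minimax Optimality}
Define the worst-case Rademacher complexity
\[
\Rad_m^\star(\G)=\sup_{x_1,\dots,x_m}\E\sup_{g\in\G}\left|\frac1m\sum_{j=1}^m\chi_jg(x_j)\right|.
\]
For any fitted curves with $s\equiv s_0$, $p=1/s_0$ and bounded $\lambda$, the sampling term in \eqref{eq:main} is at most of order $\Rad_m^\star(\G)+\sqrt{L/m}$, where $m=\lceil n/s_0\rceil$; see Section~\ref{s:minimax}. We show that neither this term nor the remainder can be improved, already for one simple pair of fitted curves.

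Let $s_0\ge3$ and $\pi=2/s_0$. Take $\hat S_T$ to be the survival function of the uniform law on $[1,2]$, with its quantile score, and take $\hat S_C(u)=1-(1-\pi)(u\wedge1)$. Let $\mathcal P_\tau$ be the set of laws satisfying Assumption~\ref{a:cic} and
\[
T\in[1,2]\ \text{a.s.},\qquad S_C^\star(T\mid X)>1/s_0\ \text{a.s.},\qquad \Gamma\le4/3,\qquad \Rem(1)\le\tau.
\]
For these laws, every LPB is equivalent to a threshold rule. Put $\phi_0=\alpha(1-\alpha)/100$ and $\delta_\alpha=\phi_0^2/8$. Call a possibly randomized rule based on $\D_2$ \emph{loss-preserving} if $\mathcal L(\hat\beta)\le\mathcal L(\alpha)+\delta_\alpha$ under every law in $\mathcal P_\tau$.

\begin{theorem}\label{thm:minimax}
There are constants $c_\alpha,K_\alpha>0$, depending only on $\alpha$, with the following property. For every class $\G$ containing the constant $1$, all $n\ge s_0\ge3$ and all $0\le\tau\le\delta_\alpha/2$,
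\[
c_\alpha\left\{\Rad^\star_{\lceil n/s_0\rceil}(\G)+\tau\right\}\le\inf_{\hat\beta}\sup_{P\in\mathcal P_\tau}\E\sup_{g\in\G}|\Gap(g)|\le K_\alpha\left\{\Rad^\star_{\lceil n/s_0\rceil}(\G)+\tau\right\}.
\]
The infimum is over loss-preserving rules. The upper bound is attained by our procedure with $s\equiv s_0$, $p=1/s_0$, $\beta_0=\alpha$ and $\delta=\delta_\alpha/2$.
\end{theorem}

The proof is in Section~\ref{s:minimax}. Censoring therefore has two effects on the minimax error: it divides the sample size by $s_0$, and it adds the product remainder. The complexity of $\G$ does not multiply the remainder.

\section{Discussion}
Double robustness extends from one population to any class of subpopulations, at the smallest possible order of sampling error. The proof of Theorem~\ref{thm:main}(a,b) uses the censoring structure only through Lemma~\ref{lem:Z}(a), the conditional mean in Lemma~\ref{lem:Z}(b), and \eqref{eq:lambda}. It therefore applies to any form of incomplete data that admits a residual with these properties.

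The results have limitations. They concern rates, and we do not claim that the procedure is semiparametrically efficient when $\G=\{1\}$. Because the threshold varies with $x$, the supremum over $\beta$ in $\Rem(g)$ lies inside the expectation. The lower bound is for constant $s$, fixed $\delta$ and a worst-case covariate law, and we do not know whether the dependence on $\log(1/\delta)$ is needed. Finally, evaluating $a_Q$ requires averaging many weighted maximizations over $\G$. We report no numerical study, and a fast implementation remains to be developed.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}\Large\bf Supplement: Proofs\end{center}

\section{Proof of Lemma \ref{lem:Z}}\label{s:Z}
Fix $X=x$ and write $S=S_T^\star$ and $G=S_C^\star$.

(a) Let $\bar w=w(Y-)$ if $\Delta=1$, and $\bar w=w(Y)$ otherwise. Then $Z_\beta=\bar w y-(\bar w-1)y'$ for some $y,y'\in[-\alpha,1-\alpha]$. Hence $|Z_\beta|\le\bar w\le s(x)$. At $\beta=0$ both numbers equal $-\alpha$, and at $\beta=1$ both equal $1-\alpha$.

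(b) We have $d\Gamma=w\,dG+G(\cdot-)\,dw$ and $\Gamma(0-)=1$. Assumption~\ref{a:cic} gives
\[
\E[Z_\beta\mid T=t]=h(t)\Gamma(t-)-\int_{[0,t)}k\,d\Gamma=h(t)+\int_{[0,t)}\{h(t)-k(u)\}\,d\Gamma(u).
\]
Now average over $T$, using $\E[\one\{T>u\}\{h(T)-k(u)\}]=S(u)(\hat\eta-\eta^\star)(\beta,u)$. The bound on $B$ follows from $d\Gamma=wG(\cdot-)\,d(\hat\Lambda_C-\Lambda_C^\star)$.

(c) Integration by parts in \eqref{eq:Z} gives
\[
Z_\beta=k(0)+\Delta w(Y-)\{h(Y)-k(Y)\}+\int_{(0,Y]}w(u-)\,dk(u).
\]
Here $|k(0)|\le1$ and $|h-k|\le1$. Also $\E[\Delta w(Y-)]=\E\,\Gamma(T-)\le\Gamma_0$ and $\P(Y\ge u)w(u-)\le\Gamma_0$. Summing the three bounds proves the claim.

(d) Let $0<\beta<1$ and $q=\hat q(\beta\mid x)$. Then $\hat\eta=\hat S_T(q-)/\hat S_T(u)$ for $u<q$, and $\hat\eta=1$ for $u\ge q$. This function is nondecreasing and right-continuous, so $V_0=1$.

The function $H=S(\hat\eta-\eta^\star)$ vanishes for $u\ge q$. For $u<q$,
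\[
H(u)=\hat\eta\,\{S(u)-\hat S_T(u)\}+\hat S_T(q-)-S(q-).
\]
Thus $|H|\le2e_T(x)$, which gives the first bound. Next, $S\hat\eta$ has total variation at most $2$, and $S\eta^\star$ is monotone, so $H$ has total variation at most $3$. Since $H(u)\to0$ as $u\to\infty$, integration by parts gives $B=-\int_{(0,\infty)}\{\Gamma(u-)-1\}\,dH(u)$. This gives the second bound. \qed

\section{Proof of Theorem \ref{thm:main}}\label{s:main}
The proof has four lemmas. The first compares martingales with sums of the $V_i$. The next two analyze a single run, and the last transfers that analysis to a new unit. For a random signed measure $\nu$, write $\|\nu\|_q=(\E\|\nu\|^q)^{1/q}$.

We use two concentration inequalities. The $V_i(g)$ are i.i.d., centered, bounded by $s_0$, and have variance at most $\sigma^2(Q)$. Talagrand's inequality \cite{Bousquet}, in moment form, therefore gives
\begin{equation}\label{eq:tal}
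\Big\|\sum_{i\le n}V_i\Big\|_L\le K\Big\{\E\Big\|\sum_{i\le n}V_i\Big\|+\sigma(Q)\sqrt{nL}+s_0L\Big\}=Kn\rho(Q).
\end{equation}
Next, if $\zeta_1,\dots,\zeta_j\in[0,2s_0]$ are adapted with conditional means at most $\bar\zeta$, then
\begin{equation}\label{eq:exp}
\P\Big(\sum_t\zeta_t>2j\bar\zeta+2s_0u\Big)\le e^{-u}\quad(u\ge0),\qquad \Big\|\sum_t\zeta_t\Big\|_{L^q}\le2j\bar\zeta+2s_0q\quad(q\ge1).
\end{equation}
Indeed, $e^y\le1+2y$ on $[0,1]$ gives $\E\exp\{\sum_t\zeta_t/(2s_0)\}\le\exp(j\bar\zeta/s_0)$.

\begin{lemma}\label{lem:compare}
Let $Q$ be a covariate law, $\kappa\ge1$ and $j\le n$. Let $(\xi'_i,y_i)_{i\le j}$ be adapted to a filtration $(\mathcal F_i)$. Suppose $|y_i|\le s(\xi'_i)$ and
\[
\E[|y_i|\one\{\xi'_i\in A\}\mid\mathcal F_{i-1}]\le2\kappa\int_Aps\,dQ\qquad\text{for all Borel }A.
\]
Put $D_i=y_i\e_{\xi'_i}-\E[y_i\e_{\xi'_i}\mid\mathcal F_{i-1}]$. Then $\|\sum_{i\le j}D_i\|_q\le4\kappa\|\sum_{i\le n}V_i\|_q$ for every $q\ge1$.
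\end{lemma}

\begin{proof}
By monotone convergence we may take $\G$ finite and regard measures as vectors indexed by $\G$. For a convex function $F$ and a fixed $\nu$, put
\[
J(x,u)=\tfrac12F(\nu+u\e_x)+\tfrac12F(\nu-u\e_x)-F(\nu).
\]
This is nonnegative, even and convex in $u$, and vanishes at zero. Hence $J(x,u)/u$ is nondecreasing for $u>0$.

Symmetrization with a conditionally independent copy, followed by convexity, gives
\begin{align*}
\E[F(\nu+D_i)\mid\mathcal F_{i-1}]-F(\nu)&\le\E[J(\xi'_i,2|y_i|)\mid\mathcal F_{i-1}]\\
&\le\E\left[\frac{|y_i|}{2\kappa s(\xi'_i)}J(\xi'_i,4\kappa s(\xi'_i))\,\middle|\,\mathcal F_{i-1}\right]\\
&\le\int p(x)J(x,4\kappa s(x))\,dQ(x)=\E F(\nu+4\kappa V)-F(\nu).
\end{align*}
Apply this for $i=j,j-1,\dots,1$, with $\nu=\sum_{i'<i}D_{i'}$ and $F(\cdot)=\E\|\cdot+4\kappa\sum_{i<i'\le j}V_{i'}\|^q$. Each application replaces one $D_i$ by an independent $4\kappa V_i$. Adding $n-j$ further centered terms cannot decrease the moment.
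\end{proof}

Let $Q_N$ be the empirical law of $X_1,\dots,X_N$. For $N>n/2$ we have $Q_N\le2P_n$. Apply Lemma~\ref{lem:compare} with $\kappa=q=1$ to the terms $V_i$ drawn from $Q_N$. This gives $\Rad(Q_N)\le4\Rad(P_n)$. Since also $\sigma^2(Q_N)\le2\sigma^2(P_n)$,
\begin{equation}\label{eq:QN}
\rho(Q_N)\le4\rho(P_n).
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $Q$ have finite support, containing the point $x$ and the support of $\nu$. Define
\[
c_Q(\nu,x)=\frac{\Phi_Q(\nu+s(x)\e_x)+\Phi_Q(\nu-s(x)\e_x)-2\Phi_Q(\nu)}{2s(x)}\in[0,1].
\]
Then $\|\nu\|\le\Phi_Q(\nu)$ and $\Phi_Q(0)\le n\Rad(Q)$. For $|z|\le s(x)$,
\begin{equation}\label{eq:step}
\Phi_Q(\nu+z\e_x)\le\Phi_Q(\nu)+z\,a_Q(\nu,x)+|z|\,c_Q(\nu,x).
\end{equation}
Moreover,
\begin{equation}\label{eq:curv}
\int ps\,c_Q(\nu,\cdot)\,dQ\le\Rad(Q),\qquad \int ps^2a_Q(\nu,\cdot)^2\,dQ\le2\sigma^2(Q)+2s_0\Rad(Q).
\end{equation}
\end{lemma}

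\begin{proof}
The first two bounds follow from Jensen's inequality. The increments of $\Phi_Q$ from $\nu$ to $\nu\pm s(x)\e_x$ are $s(x)(c_Q\pm a_Q)$, so convexity gives \eqref{eq:step}.

The first integral in \eqref{eq:curv} equals $\E\Phi_Q(\nu+V)-\Phi_Q(\nu)$. By the definition of $\Phi_Q$, this telescopes to
\[
\frac1n\left\{\E\|\nu+V_1+\dots+V_n\|-\|\nu\|\right\}\le\Rad(Q).
\]
For the second integral, restrict $\G\cup(-\G)$ to the support of $Q$ and take its closure. The function $\Phi_Q(\nu)$ is a weighted average of finitely many suprema, each attained in this closure. Let $\bar g$ be the same weighted average of maximizers. Then $\Phi_Q(\nu+z\e_x)\ge\Phi_Q(\nu)+z\bar g(x)$. Taking $z=\pm s(x)$ gives $|a_Q-\bar g|\le c_Q$.

Jensen's inequality gives $\int ps^2\bar g^2\,dQ\le\sigma^2(Q)$, and the first bound gives $\int ps^2c_Q^2\,dQ\le s_0\Rad(Q)$. Conclude with $a_Q^2\le2\bar g^2+2c_Q^2$.
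\end{proof}

For $2\ell<N\le n$, let $I_1,\dots,I_\ell$ be drawn in order without replacement from $\{1,\dots,N\}$, independently of the data. The \emph{reference run} is the run with law $Q_N$ on $O_{I_1},\dots,O_{I_\ell}$. In this run write $\theta=\theta_{Q_N}$ and $b_t=\beta_t(X_{I_t})$. Let $a_t$ and $c_t$ be the values of $a_{Q_N}$ and $c_{Q_N}$ at $(\nu_{t-1},X_{I_t})$.

\begin{lemma}\label{lem:run}
Put $\zeta_t=|z_t|c_t+\theta a_t^2z_t^2$. Every reference run satisfies $W_\ell>0$ and
\begin{gather}
\sum_{t\le\ell}(b_t-\beta_0)z_t\le\delta\ell-W_\ell,\label{eq:noharm}\\
\|\nu_\ell\|\le n\Rad(Q_N)+\sum_{t\le\ell}\zeta_t+\frac1\theta\left\{\log\frac1\delta+\frac{W_\ell}\ell\right\}.\label{eq:regret}
\end{gather}
\end{lemma}

\begin{proof}
Since $|\theta a_tz_t|\le1/2$, all $W_t$ are positive. Put $u_t=-\theta W_{t-1}a_t$, so that $u_tz_t=W_{t-1}-W_t$. We claim that $(b_t-\beta_0)z_t\le u_tz_t$. Without clipping there is equality. With clipping at $0$, we have $b_t-\beta_0\ge u_t$ and $z_t=-\alpha<0$. With clipping at $1$, we have $b_t-\beta_0\le u_t$ and $z_t=1-\alpha>0$. Summing proves \eqref{eq:noharm}.

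Summing \eqref{eq:step} gives $\|\nu_\ell\|\le n\Rad(Q_N)+\sum_t|z_t|c_t+\sum_ta_tz_t$. The inequality $y\le\log(1+y)+y^2$ for $|y|\le1/2$ gives
\[
\sum_ta_tz_t\le\frac1\theta\log\frac{W_\ell}{\delta\ell}+\theta\sum_ta_t^2z_t^2.
\]
Finally, $\log(W_\ell/\ell)\le W_\ell/\ell$.
\end{proof}

Let $\mathbb A$ denote the average over uniform $N\in\{2\ell+1,\dots,n\}$ and over $I_1,\dots,I_\ell$, with the data fixed. Write $\tilde r=r+B$, so that $\tilde r(x,\beta)=\E[Z_\beta\mid X=x]$. For measurable $\psi:[0,1]\to[-1,1]$, define the signed measures
\[
\mathsf T_\psi=\E\left[\psi(\hat\beta(X))\,\tilde r(X,\hat\beta(X))\,\e_X\,\middle|\,\D\right],\qquad
\mathsf S_\psi=\mathbb A\Big[\frac1\ell\sum_{t\le\ell}\psi(b_t)z_t\e_{X_{I_t}}\Big].
\]

\begin{lemma}\label{lem:transfer}
We have $\E\mathsf T_\psi=\E\mathsf S_\psi$. With probability at least $1-2e^{-L}$,
\[
\|\mathsf T_\psi-\mathsf S_\psi\|\le K\lambda\{\rho(P_X)+\rho(P_n)\}.
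\]
The same holds, for the same procedure, if the seminorm and $\rho$ in this display are computed from the class $\{1\}$.
\end{lemma}

\begin{proof}
For $i\le N$, consider the output of the procedure when $N$ is fixed, the available observations are $\{O_j:j\le N,\ j\ne i\}$, and the new covariate value is $X_i$. Let $y_{N,i}$ be the average of $\psi(\beta)\tilde r(X_i,\beta)$ over this output $\beta$. It is a function of $X_i$ and of the other $N-1$ observations, symmetric in the latter. By Lemma~\ref{lem:Z}(a) and \eqref{eq:lambda},
\begin{equation}\label{eq:y}
|y_{N,i}|\le\min\{s(X_i),\ \lambda p(X_i)s(X_i)\}.
\end{equation}
With $N$ ranging over $2\ell<N\le n$, put
\[
\mathsf U=\frac1{2\ell}\sum_Ny_{N,N}\e_{X_N},\qquad \mathsf U'=\frac1{2\ell}\sum_N\frac1N\sum_{i\le N}y_{N,i}\e_{X_i}.
\]

\emph{Step 1: from $\mathsf T_\psi$ to $\mathsf U$.} Given $O_1,\dots,O_{N-1}$, the vector $X_N$ has the law of a new covariate. Hence
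\[
\mathsf T_\psi=\frac1{2\ell}\sum_N\E[y_{N,N}\e_{X_N}\mid O_1,\dots,O_{N-1}].
\]
By \eqref{eq:y}, Lemma~\ref{lem:compare} applies with $Q=P_X$ and $\kappa=\lambda$. Together with \eqref{eq:tal}, it gives $\|\mathsf T_\psi-\mathsf U\|_L\le K\lambda\rho(P_X)$.

\emph{Step 2: from $\mathsf U$ to $\mathsf U'$.} Let $\mathcal H_N$ be generated by the multiset $\{O_1,\dots,O_N\}$ and by $O_{N+1},\dots,O_n$. Then $\mathcal H_n\subset\mathcal H_{n-1}\subset\cdots$. The pair $(X_N,y_{N,N})$ is $\mathcal H_{N-1}$-measurable, and $P_n$ is $\mathcal H_n$-measurable. Given $\mathcal H_N$, the observation $O_N$ is uniform on the multiset. Therefore
\[
\E[y_{N,N}\e_{X_N}\mid\mathcal H_N]=\frac1N\sum_{i\le N}y_{N,i}\e_{X_i},
\]
and, by \eqref{eq:y},
\[
\E[|y_{N,N}|\one_A(X_N)\mid\mathcal H_N]\le\lambda\int_Aps\,dQ_N\le2\lambda\int_Aps\,dP_n.
\]
Apply Lemma~\ref{lem:compare} in decreasing order of $N$. Conditionally on $P_n$, we obtain $\|\mathsf U-\mathsf U'\|_L\le K\lambda\rho(P_n)$.

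\emph{Step 3: from $\mathsf U'$ to $\mathsf S_\psi$.} Fix $N$. Let $\mathcal F_t$ be generated by all $n$ covariates, by $I_1,\dots,I_t$, and by $O_{I_1},\dots,O_{I_t}$. The function $\beta_t(\cdot)$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the index $I_t$ is uniform on more than $N/2$ unused indices, so the law of $X_{I_t}$ is at most $2Q_N$. Given also $I_t=i$, the outcome $(Y_i,\Delta_i)$ still has its conditional law given $X_i$. Thus
\begin{equation}\label{eq:fresh}
\E[|z_t|\one_A(X_{I_t})\mid\mathcal F_{t-1}]\le2\lambda\int_Aps\,dQ_N,
\end{equation}
and
\[
\E[\psi(b_t)z_t\e_{X_{I_t}}\mid\mathcal F_{t-1}]=\frac1{N-t+1}\sum_{i\le N,\ i\notin\{I_1,\dots,I_{t-1}\}}\psi(\beta_t(X_i))\,\tilde r(X_i,\beta_t(X_i))\,\e_{X_i}.
\]
With the data fixed, the right side has the same average over the indices as $\psi(b_t)\tilde r(X_{I_t},b_t)\e_{X_{I_t}}$. Given $I_t=i$, the earlier indices form a uniform ordered sample from $\{1,\dots,N\}\setminus\{i\}$. Moreover, $Q_N$ is exactly the law used in the definition of $y_{N,i}$. The further average over $t\le\ell$ is therefore $N^{-1}\sum_{i\le N}y_{N,i}\e_{X_i}$. It follows that
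\[
\mathsf S_\psi-\mathsf U'=\mathbb A\Big[\frac1\ell\sum_{t\le\ell}\big\{\psi(b_t)z_t\e_{X_{I_t}}-\E[\psi(b_t)z_t\e_{X_{I_t}}\mid\mathcal F_{t-1}]\big\}\Big].
\]
For each $N$, apply Lemma~\ref{lem:compare} conditionally on the covariates, using \eqref{eq:fresh}. By \eqref{eq:tal}, \eqref{eq:QN} and Jensen's inequality, $\|\mathsf S_\psi-\mathsf U'\|_L\le K\lambda\rho(P_n)$ conditionally on $P_n$.

All three differences have mean zero. Apply Markov's inequality to $L$th powers, once for Step 1 and once, conditionally on $P_n$, for the sum of Steps 2 and 3. This proves the probability bound. No step used that the seminorm being bounded is the one that drives the procedure, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $\psi(\beta)=\beta-\beta_0$. Write $\mathsf T_1$ and $\mathsf S_1$ for the measures obtained from the constant function $1$ in place of $\psi$.

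(a) We bound the average under $\mathbb A$ of each term in \eqref{eq:regret}. We have $0\le\zeta_t\le2s_0$ and $\zeta_t\le|z_t|\{c_t+\theta s(X_{I_t})a_t^2\}$. By \eqref{eq:fresh}, \eqref{eq:curv} and the choice of $\theta$,
\[
\E[\zeta_t\mid\mathcal F_{t-1}]\le4\lambda\{\Rad(Q_N)+\theta\sigma^2(Q_N)\}\le4\lambda\rho(Q_N).
\]
Apply the moment bound in \eqref{eq:exp} with $q=L$, conditionally on the covariates. Jensen's inequality, \eqref{eq:QN} and Markov's inequality then give, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:zeta}
\mathbb A\Big[\frac1\ell\sum_t\zeta_t\Big]\le K\lambda\rho(P_n).
\end{equation}

Next consider $W_\ell$. Let $\bar\sigma^2=\sup(ps^2)$, and note that $\bar\sigma^2\ge s_0$. For the class $\{1\}$ and any $Q$, the quantity $\rho(Q)$ is at most $2\bar\sigma\sqrt{L/n}+s_0L/n$. By the condition on $n$, this is at most $3/\lambda$. Lemma~\ref{lem:transfer} therefore gives $|\mathsf T_\psi(1)-\mathsf S_\psi(1)|\le K$ with probability at least $1-2e^{-L}$. Also $|\mathsf T_\psi(1)|\le1+\Rem(1)\le2$. On this event, \eqref{eq:noharm} gives
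\begin{equation}\label{eq:W}
\mathbb A[W_\ell/\ell]\le\delta-\mathsf S_\psi(1)\le K.
\end{equation}

Finally, the choice of $\theta$ and \eqref{eq:QN} give $\log(e/\delta)/(\theta\ell)\le K\rho(P_n)$ for every $N$. Divide \eqref{eq:regret} by $\ell$, apply $\mathbb A$, and insert \eqref{eq:zeta} and \eqref{eq:W}. We obtain
\[
\|\mathsf S_1\|\le\mathbb A\big[\|\nu_\ell\|/\ell\big]\le K\lambda\rho(P_n).
\]
Another use of Lemma~\ref{lem:transfer} gives $\|\mathsf T_1\|\le K\lambda\{\rho(P_X)+\rho(P_n)\}$. The total failure probability is at most $5e^{-L}\le\epsilon$. Inequality \eqref{eq:main} follows from the identity
\[
\Gap(g)=-\mathsf T_1(g)+\E[g(X)B(X,\hat\beta(X))\mid\D].
\]

(b) By Lemma~\ref{lem:transfer} and \eqref{eq:noharm},
\begin{equation}\label{eq:inner}
\E[(\hat\beta-\beta_0)\,\tilde r(X,\hat\beta)]=\E\mathsf S_\psi(1)\le\delta.
\end{equation}
For every $\beta\in[0,1]$, the number $\one\{T\notin\C_\beta(X)\}-\alpha$ is a subgradient of the quantile loss at $\beta$. Hence
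\[
\mathcal L(\hat\beta)-\mathcal L(\beta_0)\le\E[(\hat\beta-\beta_0)\,r(X,\hat\beta)]\le\delta+\Rem(1).
\]

(c) For $0<\beta<1$ and $q=\hat q(\beta\mid x)$ we have $\hat S_T(q)\le1-\beta\le\hat S_T(q-)$, with the convention $\hat S_T(\infty)=0$. Continuity of $S_T^\star$ gives $|r(x,\beta)-(\beta-\alpha)|\le e_T(x)$. This also holds at $\beta\in\{0,1\}$.

Thus $\tilde r(X,\hat\beta)=\hat\beta-\alpha+E$ with $|E|\le e_T+\bar B$. By \eqref{eq:inner},
\[
\E\tilde r^2+\E(\hat\beta-\alpha)^2=\E E^2+2\E[(\hat\beta-\alpha)\tilde r]\le\|e_T+\bar B\|_{L^2}^2+2\delta.
\]
The claim follows because $|r|\le|\tilde r|+\bar B$.

For the last assertion, let $\G=\{1\}$ and let $s,p$ be constant. Then $a_Q(\nu,x)$ and $\theta_Q$ depend on neither $Q$ nor $x$, so $\hat\beta$ is independent of the new covariate $X$. In (a) and (b), $\Rem(1)$ was used only to bound $|\E[f(\hat\beta)B(X,\hat\beta)\mid\D]|$ for functions with $|f|\le1$. By independence, this is at most $\sup_\beta|\E B(X,\beta)|$.
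\end{proof}

\section{Proofs of Corollaries \ref{cor:marg} and \ref{cor:vc}}\label{s:cor}
\begin{proof}[Proof of Corollary \ref{cor:marg}]
Here $L\le2\log(e/\epsilon)$. If $n<\lambda^2Lps_0^2$, or if the bias term exceeds one, the asserted bound exceeds one for $K\ge2$. Otherwise Theorem~\ref{thm:main}(a) applies. In that case $L/n\le p$, because $ps_0\ge1$. Hence $\rho(Q)\le3s_0\sqrt{pL/n}$ for every $Q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vc}]
(a) For a fixed function $F\ge0$, the Rademacher complexity of $\{F\one_A:A\in\mathcal A\}$ at sample size $n$ is at most $K\|F\|_{L^2}\sqrt{v/n}$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. Taking $F=\omega s(\xi)$ gives $\Rad(Q)\le K\sqrt{v\,Q(s)/n}$. Also $\sigma^2(Q)\le Q(s)$. By \eqref{eq:exp}, with probability at least $1-\epsilon$,
\[
P_n(s)\le2P_X(s)+2s_0L/n\le4P_X(s).
\]
Now apply Theorem~\ref{thm:main}(a).

(b) We use the following consequence of the relative deviation inequalities \cite[Theorem~5.1]{BBL}. For a class of VC dimension at most $v$ and $u\ge1$, with probability at least $1-e^{-u}$, the empirical and true probabilities of every set are each at most twice the other plus $K\{v\log(en)+u\}/n$.

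The same holds for the means of $f\one_A$, for any fixed function $0\le f\le1$. To see this, attach an independent uniform variable $U$ to each observation and apply the inequality to the sets $A\cap\{U\le f\}$. Convert the tail bound into a moment bound, integrate out the uniforms by Jensen's inequality, and apply Markov's inequality.

Take $f=s/s_0$ and $u=L$. With probability at least $1-2\epsilon$, the three numbers $Q(s\one_A)+s_0^2\gamma$, for $Q\in\{P_X,P_n,P'\}$, are within a universal factor of each other for all $A$. On this event fix $Q\in\{P_X,P_n\}$. Then $\sigma^2(Q)\le Ks_0^2\gamma$.

Now apply the weighted inequality to the simulated pairs $(\xi_i,\omega_i)$, with $f=\omega s^2/s_0^2$ and $u=\log n$. Outside an event of probability $1/n$, every vector $(\omega_is(\xi_i)g_A(\xi_i))_{i\le n}$ has squared length at most $Kns_0^2\gamma$. By Sauer's lemma these vectors lie on at most $(n+1)^v$ lines through the origin. The maximal inequality for finitely many sub-Gaussian variables gives
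\[
\Rad(Q)\le Ks_0\sqrt{\gamma v\log(en)/n}+s_0/n\le Ks_0\gamma.
\]
Hence $\rho(Q)\le Ks_0\gamma$. Apply Theorem~\ref{thm:main}(a) conditionally on $P'$ and undo the scaling of $g_A$:
\[
|\Gap(\one_A)|\le K\lambda\sqrt{\gamma\{P_X(s\one_A)+s_0^2\gamma\}}+\Rem(\one_A).
\]
Divide by $P_X(A)$.
\end{proof}

\section{Proof of Proposition \ref{prop:fixed}}\label{s:fixed}
The joint law of $(\D,X,T,\hat\beta(X))$ is unchanged, which gives parts (b) and (c).

For (a), fix $\D$ and let $U_j$ denote the draws for cell $j$. Let $f(x,U_j)\in[-1,1]$ be $r(x,\hat\beta(x))$ minus its average over $U_j$. The gaps of the two procedures differ by $\sum_jD_j(g)$, where the measures $D_j=\int_{A_j}f(x,U_j)\e_x\,dP_X(x)$ are independent.

Write $m_j=P_X(A_j)$, ignore cells with $m_j=0$, and let $\xi\sim P_X(\cdot\mid A_j)$. A centered variable in $[-1,1]$ is dominated in convex order by a uniform sign. With $F$ and $J$ as in the proof of Lemma~\ref{lem:compare}, Jensen's inequality therefore gives
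\[
\E F(\nu+D_j)-F(\nu)\le\E J(\xi,m_j)\le\frac{nm_j}2\,\E J(\xi,2/n).
\]
Let $M_j$ be Poisson with mean $nm_j\le1$, so that $\P(M_j\ge1)\ge nm_j/2$. The right side is then at most $\E F(\nu+\frac2n\sum_{i\le M_j}\chi_i\e_{\xi_i})-F(\nu)$, where the $\xi_i$ are independent copies of $\xi$.

Replace the $D_j$ one at a time and superpose the Poisson samples. With $M$ Poisson of mean $n$ and $\xi_i\sim P_X$,
\[
\Big\|\sum_jD_j\Big\|_L\le\frac2n\Big\|\sum_{i\le M}\chi_i\e_{\xi_i}\Big\|_L\le\frac Kn\Big\|\sum_{i\le n}\chi_i\e_{\xi_i}\Big\|_L\le\frac Kn\Big\|\sum_{i\le n}V_i\Big\|_L\le K\rho(P_X).
\]
The second inequality splits the sum into $\lceil M/n\rceil$ blocks and uses $L\le n$. The third uses $ps\ge1$, the contraction principle and Jensen's inequality. Markov's inequality and Theorem~\ref{thm:main}(a) complete the proof. \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{s:minimax}
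Put $m=\lceil n/s_0\rceil$ and $\mathcal W_j=j\Rad_j^\star(\G)$. The sequence $\mathcal W_j$ is nondecreasing and subadditive. Repeat each of $j$ points eight times and apply Jensen's inequality. Since $\E|\chi_1+\dots+\chi_8|=35/16$, this gives
\begin{equation}\label{eq:growth}
\mathcal W_{8j}\ge2\mathcal W_j.
\end{equation}

\emph{Upper bound.} By Lemma~\ref{lem:Z} we may take $\lambda=4$. The procedure is loss-preserving by Theorem~\ref{thm:main}(b). The number $M$ of nonzero $V_i$ has mean $n/s_0\le m$. Hence, for every $Q$,
\[
\Rad(Q)\le\frac{s_0}n\,\E\lceil M/m\rceil\,\mathcal W_m\le4\Rad_m^\star(\G),\qquad \sigma^2(Q)\le s_0.
\]
If $n\ge16s_0L$, Theorem~\ref{thm:main}(a) bounds $\sup_g|\Gap(g)|$ by $K\{\Rad_m^\star(\G)+\sqrt{L/m}\}+\tau$ with probability at least $1-\epsilon$. Otherwise this bound holds trivially. Integrate over $\epsilon$, and use $\Rad_m^\star(\G)\ge(2m)^{-1/2}$, which holds because $1\in\G$.

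\emph{The family used for the lower bounds.} Given $X=x$, let $T-1$ have distribution function $u+\phi(x)u(1-u)$ on $[0,1]$, where $|\phi(x)|\le\phi_0$. Independently, let $C=3$ with probability $\pi(x)\in[2\pi/3,4\pi/3]$, and let $C$ be uniform on $[0,1]$ otherwise. Then $\Gamma\le4/3$, $S_C^\star(T\mid X)>1/s_0$, and
\[
r(x,\beta)=\beta-\alpha+\phi(x)\beta(1-\beta),\qquad \bar B(x)=\frac{|\phi(x)|}4\left|\frac{\pi(x)}\pi-1\right|.
\]
At $x$, the quantile loss of a threshold $\beta$ exceeds that of $\alpha$ by
\[
\int_\alpha^\beta r(x,u)\,du\ge\frac{(\beta-\alpha)^2}2-\frac{\phi_0|\beta-\alpha|}4\ge\frac{(\beta-\alpha)^2}4-\frac{\phi_0^2}{16}.
\]
Consequently, under every such law in $\mathcal P_\tau$, a loss-preserving rule satisfies
\begin{equation}\label{eq:close}
\E|\hat\beta(X)-\alpha|\le\phi_0.
\end{equation}
Write $v_\alpha=\alpha(1-\alpha)=100\phi_0$. We will use the inequality $\beta(1-\beta)\ge v_\alpha-|\beta-\alpha|$.

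\emph{The complexity term.} Let $M=128m$. Choose points $x_1,\dots,x_M$, possibly repeated, with $\E\|\sum_j\chi_j\e_{x_j}\|\ge\frac34\mathcal W_M$. As a prior, draw independent uniform signs $\chi_1,\dots,\chi_M$. Each unit receives a uniform index $j$, the covariate $x_j$, and an event time with parameter $\phi_0\chi_j$. Take $\pi(x)=\pi$. Averaging over indices with the same covariate value shows that this law belongs to the family above, with $\Rem(1)=0$.

Let $u_j=\E[\hat\beta(x_j)-\alpha\mid\D]$ and $y_j=\E[\hat\beta(x_j)\{1-\hat\beta(x_j)\}\mid\D]$. Then
\[
\sup_g|\Gap(g)|=\frac1M\Big\|\sum_j(u_j+\phi_0\chi_jy_j)\e_{x_j}\Big\|.
\]
Call $j$ \emph{exceptional} if $y_j<v_\alpha/2$, or if $j$ is the index of an uncensored observation. By \eqref{eq:close} and Markov's inequality, the expected number of indices of the first kind is at most $M/50$. The expected number of the second kind is at most $n\pi\le M/64$. Thus, with probability at least $1/2$, at most $M/8$ indices are exceptional.

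Condition on the data, on the indices of all observations, and on the signs attached to uncensored observations. This determines every $u_j$ and $y_j$, and the set $I$ of non-exceptional indices. Censored observations carry no information about the signs, so $(\chi_j)_{j\in I}$ are still uniform and independent of each other and of the remaining signs.

On the event $|I^c|\le M/8$, symmetry, the contraction principle and \eqref{eq:growth} show that the conditional expectation of $\sup_g|\Gap(g)|$ is at least
\[
\frac{\phi_0v_\alpha}{2M}\,\E_\chi\Big\|\sum_{j\in I}\chi_j\e_{x_j}\Big\|\ge\frac{\phi_0v_\alpha}{2M}\left(\frac34\mathcal W_M-\mathcal W_{M/8}\right)\ge\frac{\phi_0v_\alpha\mathcal W_M}{8M}.
\]
Since $\mathcal W_M\ge\mathcal W_m$, the worst-case risk is at least $\phi_0v_\alpha\Rad_m^\star(\G)/2048$.

\emph{The remainder term.} Now let $X$ be uniform on $M$ distinct points, where $M\to\infty$ with $n$ fixed. Draw independent uniform signs $\chi_x$, and consider the two priors
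\[
\pi(x)=\pi(1+\chi_x/3),\qquad \phi(x)=\pm\frac{\tau\chi_x}{1+\chi_x/3}.
\]
Here $|\phi|\le3\tau/2\le\phi_0$ and $\bar B\le\tau/8$, so both priors are supported on $\mathcal P_\tau$.

The law of one observation at $x$ is affine in the pair $(\pi(x),\pi(x)\phi(x))$. This pair has mean $(\pi,0)$ under both priors. Condition on the event that the $n$ calibration covariates and the new covariate are all distinct, whose probability tends to one. Then $(\D_2,X,\hat\beta(X))$ has the same law under both priors; write $\E_0$ for its expectation. Moreover, $\phi(X)$ is independent of this triple and has mean $\mp3\tau/8$. Hence the two prior averages of $-\Gap(1)$ are
\[
\E_0(\hat\beta-\alpha)\mp\frac{3\tau}8\,\E_0[\hat\beta(1-\hat\beta)]+o(1).
\]
By \eqref{eq:close}, $\E_0[\hat\beta(1-\hat\beta)]\ge v_\alpha/2$ for large $M$. One of the two averages therefore has absolute value at least $3\tau v_\alpha/16-o(1)$. Since $1\in\G$, the worst-case risk is at least $3\tau v_\alpha/16$.

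The larger of the two lower bounds is at least their average, which proves the theorem. \qed

\end{document}
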